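# A Sharp Floor on Error Clipping Provably Stabilizes Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy temporal-difference (TD) learning with linear features always converges. Many algorithms, however, pass the TD error through a nonlinear map before using it. Deep Q-networks clip it, and risk-sensitive and expectile methods weight its two signs differently. We determine which maps preserve convergence. The deciding quantity is the *floor* of the map, the ratio of its smallest slope to its largest. For discount $\gamma$ and trace parameter $\lambda$, put $\Gamma=\gamma(1+\lambda)/(1+\gamma^2\lambda)$. If the floor exceeds $(1-\sqrt{1-\Gamma^2})/(1+\sqrt{1-\Gamma^2})$, TD($\lambda$) converges almost surely on every finite on-policy problem. Every map with a smaller floor fails on a problem with two features. In particular, the risk-sensitive TD(0) rule of Mihatsch and Neuneier, with risk parameter $\kappa$, converges for all linear features if and only if $\kappa^2+\gamma^2<1$. We also find the discount above which standard error clipping can send the weights to infinity, and the exact range of expectiles for which fitted implicit Q-learning with linear features always converges.

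## 1 Introduction

The basic guarantee for reinforcement learning with function approximation is the theorem of Tsitsiklis and Van Roy (1997). It says that TD($\lambda$) with linear features converges when the states are sampled along a trajectory of the chain being evaluated. Its proof uses the fact that the update is linear in the TD error.

Practical methods often give up this linearity. Mnih et al. (2015) clip the error to $[-1,1]$ to improve stability. Mihatsch and Neuneier (2002) scale positive and negative errors differently to obtain sensitivity to risk. The same asymmetry appears in models of dopamine neurons (Dabney et al., 2020) and in implicit Q-learning (Kostrikov et al., 2022). For lookup tables, asymmetric rules have long been known to converge. To our knowledge, the corresponding question for function approximation has remained open:

> *For which maps of the TD error does on-policy linear TD learning still converge?*

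Our starting point is an idea of Tucat et al. (2024) from supervised learning. They treat clipping as a scalar multiplier on the update and put a floor $\delta$ under it. Their analysis then uses only that the multiplier lies in $[\delta,1]$. For gradient descent on a sufficiently wide network, any positive floor is enough.

We apply this idea to the TD error. A TD update is not a gradient, and each transition receives its own multiplier, so the size of the floor now matters. It turns out that allowing an arbitrary multiplier in $[\delta,1]$ loses nothing: it gives the exact threshold for every individual map.

### Summary of Results

A *problem* consists of a finite irreducible Markov chain $(S_t)$ with stationary law $\pi$, rewards $r(s,s')$, and features $\phi(s)$ that span $\mathbb R^d$. We write $V_w(s)=\phi(s)\cdot w$. Fix $\gamma\in(0,1)$ and $\lambda\in[0,1]$, and put $\beta=\gamma\lambda$.

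**Definition 1 ($\psi$-TD($\lambda$)).** Given $\psi:\mathbb R\to\mathbb R$, a starting point $w_0$ and $z_{-1}=0$, iterate
$$
z_t=\beta z_{t-1}+\phi(S_t),\qquad w_{t+1}=w_t+\eta_t\,\psi\big(e_t(w_t)\big)\,z_t,
$$
where $e_t(w)=r(S_t,S_{t+1})+\gamma V_w(S_{t+1})-V_w(S_t)$. The step sizes are deterministic, positive and nonincreasing, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

**Definition 2 (Floor).** A map $\psi$ is *admissible* if it is nondecreasing, nonconstant, Lipschitz, and continuously differentiable outside a finite set. Its *floor* is $\delta(\psi)=\inf\psi'/\sup\psi'$.

The main examples are below, with $c>0$, $\delta\in(0,1)$ and $\kappa\in(-1,1)$.

| Map | $\psi(e)$ | Floor |
|---|---|---|
| Standard clipping | $\mathrm{clip}_c(e)=\max\{-c,\min\{e,c\}\}$ | $0$ |
| $\delta$-GClip rule of Tucat et al. | $e\,\min\{1,\max\{\delta,c/\lvert e\rvert\}\}$ | $0$ |
| Leaky clipping | $\delta e+(1-\delta)\,\mathrm{clip}_c(e)$ | $\delta$ |
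| Risk-sensitive rule | $e-\kappa\lvert e\rvert$ | $(1-\lvert\kappa\rvert)/(1+\lvert\kappa\rvert)$ |

The $\delta$-GClip rule bounds the multiplier $\psi(e)/e$ from below, and we show that this keeps the iterates bounded. Convergence requires the bound to hold for the slope, as in leaky clipping. The critical floor is
$$
\delta_*=\frac{1-\sqrt{1-\Gamma^2}}{1+\sqrt{1-\Gamma^2}},\qquad\text{where}\quad \Gamma=\frac{\gamma+\beta}{1+\gamma\beta}\in[\gamma,1).
$$
For $\delta\in[0,1]$, the inequality $\delta>\delta_*$ is equivalent to $\Gamma<2\sqrt\delta/(1+\delta)$.

Informally, *a map whose floor is above $\delta_*$ is safe on every problem, and a map whose floor is below $\delta_*$ fails on some problem.*

### Organization

Section 2 states the theorems, and Section 3 gives a worked example and numerical values. Section 4 reviews earlier work. Section 5 proves the results on $\psi$-TD($\lambda$), and Section 6 concludes. The appendices treat implicit Q-learning and wide networks.

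**Notation.** We write $|\cdot|$ for the Euclidean norm and the associated operator norm. We write $\|\cdot\|$ for the $L^2$ norm of a random variable, and $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$. Constants $C$ do not depend on time and may change from line to line. Multiplying $\psi$ by a positive constant only rescales the step sizes, so we normalize $\sup\psi'=1$. Finally,
$$
\rho(\delta,g)=\tfrac12\Big((1+\delta)\sqrt{1-g^2}-(1-\delta)\Big),
$$
so that $\rho(\delta,\Gamma)>0$ exactly when $\delta>\delta_*$.

## 2 The Main Results

### 2.1 Theory for $\psi$-TD($\lambda$)

**Theorem 2.1 (Convergence Above the Critical Floor).** *Let $\psi$ be admissible with $\delta(\psi)>\delta_*$, and put $\rho=\rho(\delta(\psi),\Gamma)$. On every problem the following hold.*

1. *There is a point $w_*$ such that $w_t\to w_*$ almost surely, from every initialization.*
2. *Put $\mu=\rho\,\frac{1-\gamma}{1+\beta}\,\lambda_{\min}(\mathbb E_\pi\phi\phi^{\top})$. If $\eta_t=a/(t+1)$ with $a\ge1/\mu$, then $\mathbb E|w_t-w_*|^2=O(1/t)$.*
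3. *There is a unique function $V_\psi$ such that, for every state $s$,*
$$
\mathbb E\big[\psi\big(r(s,S_1)+\gamma V_\psi(S_1)-V_\psi(s)\big)\,\big|\,S_0=s\big]=0, \tag{1}
$$
*and*
$$
\|V_{w_*}-V_\psi\|_\pi\le\frac{1+\beta}{(1-\beta)\,\rho}\;\min_w\|V_w-V_\psi\|_\pi .
$$

For $\psi(e)=e$ and $\lambda=0$, the last factor is the classical $1/\sqrt{1-\gamma^2}$.

**Theorem 2.2 (Failure Below the Critical Floor).** *Let $\psi$ be admissible with $\delta(\psi)<\delta_*$. There is a problem with $d=2$, whose chain is a deterministic cycle, with the following property. For every initial state and every step-size sequence with $\eta_0$ small enough, $(w_t)$ converges for at most one $w_0\in\mathbb R^2$.*

**Remark.** The critical floor increases with $\lambda$ and equals $\gamma^2$ at $\lambda=1$. Eligibility traces therefore make TD *less* tolerant of a nonlinearity, although they improve the contraction factor in the linear theory.

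For the risk-sensitive rule we can also decide the boundary case.

**Theorem 2.3 (Risk-Sensitive TD).** *Let $\psi(e)=e-\kappa|e|$. Then $\psi$-TD($\lambda$) converges almost surely on every problem if and only if*
$$\kappa^2+\Gamma^2<1.$$
*Otherwise there is a problem with two states and one feature on which $|w_t|\to\infty$, for every initialization and every step-size sequence.*

Standard clipping has floor $0$, so by Theorem 2.2 it can destroy convergence at every discount. A second threshold determines whether it also destroys boundedness.

**Theorem 2.4 (Boundedness Under Clipping).** *Put $\Theta=\frac{\gamma}{1-\gamma}+\frac{\beta}{1-\beta}$, and let $c>0$.*

1. *If $\Theta<1$, standard clipping gives $\sup_t|w_t|<\infty$ almost surely on every problem.*
2. *If $\Theta>1$, there is a problem with one feature on which standard clipping gives $w_t\to\infty$, for every initialization and every step-size sequence.*
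3. *For every $\delta\in(0,1)$ and all $\gamma,\lambda$, both the $\delta$-GClip rule and leaky clipping give $\sup_t|w_t|<\infty$ almost surely on every problem.*

For TD(0), this threshold is $\gamma=1/2$.

### 2.2 Theory for Fitted Iterations and Wide Networks

Consider a finite dataset of transitions $(s,a,r,s')$. Call it *closed* if no non-terminal state occurs more often as $s'$ than as $s$. Any collection of complete episodes is closed. Fix linear spaces $\mathcal V$ and $\mathcal Q$ of functions on the data, with value zero at terminal states.

For $\tau\in(0,1)$, let $L_\tau(u)=|\tau-\mathbf 1_{u<0}|\,u^2$. *Fitted implicit Q-learning* alternately minimizes the two empirical losses of Kostrikov et al. (2022):
$$
Q_k=\arg\min_{Q\in\mathcal Q}\mathbb E\big(r+\gamma V_k(s')-Q(s,a)\big)^2,\qquad
V_{k+1}=\arg\min_{V\in\mathcal V}\mathbb E\,L_\tau\big(Q_k(s,a)-V(s)\big).
$$

**Theorem 2.5 (Implicit Q-Learning).** *On every closed dataset, the map $V_k\mapsto V_{k+1}$ is Lipschitz in the empirical $L^2$ norm with constant $\gamma/(2\sqrt{\tau(1-\tau)})$. The iteration converges for all closed datasets and all linear spaces if and only if $\gamma<2\sqrt{\tau(1-\tau)}$.*

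Next let $V(w)\in\mathbb R^n$ list the outputs of a twice continuously differentiable model on the $n$ states, and let $J(w)$ be its Jacobian. The *expected update* is
$$
w_{t+1}=w_t+\eta\,J(w_t)^{\top}\mathsf F(V(w_t)),
$$
where $\mathsf F$ is the stationary mean of $\psi(e_t)z_t$ for lookup-table features.

**Theorem 2.6 (Wide Networks).** *Let $\delta(\psi)>\delta_*$. Suppose that $J(w_0)J(w_0)^\top$ has spectrum in $[k_-,k_+]$ with $k_->0$, and that $|V(w_0)-V_\psi|\le B$. There are $R,H,\bar\eta,a>0$, depending on the model only through $k_-,k_+,B$, with the following property. If every output has Hessian norm at most $H$ on the ball of radius $R$ about $w_0$, and $0<\eta\le\bar\eta$, then the expected update stays in that ball and*
$$
|V(w_t)-V_\psi|\le B\sqrt{k_+/k_-}\,(1-a\eta)^t .
$$

For a smooth network of depth $L$ and width $m$, with a linear output layer, tangent-kernel scaling and Gaussian initialization, the Hessian norm on this ball is $\tilde O(R^{3L}/\sqrt m)$ with high probability (Liu et al., 2022). The Hessian hypothesis therefore holds at any fixed depth once the width is large enough.

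## 3 A Worked Example and the Size of the Thresholds

We report no experiments. The example and the values in this section can be checked by hand.

**Three states.** Let the chain cycle through three states with scalar features $\gamma^2,\gamma,1$. Let every reward be $1$, and run TD(0) with errors clipped to $[-1,1]$. On the first two transitions the error equals $1$ for every $w$. On the third, the clipped error is at least $-1$. With a constant step size $\eta$, each lap therefore increases $w$ by at least $\eta(\gamma^2+\gamma-1)$, which is positive for $\gamma\ge0.62$. Without clipping, TD with the step sizes of Definition 1 converges here to $w=1/(1-\gamma)$.

**Numerical values.**

| $\gamma$ | $\delta_*$ at $\lambda=0$ | $\delta_*$ at $\lambda=1$ | Critical $\lvert\kappa\rvert$ at $\lambda=0$ | Critical $\tau>1/2$ |
|---|---|---|---|---|
| 0.9 | 0.393 | 0.810 | 0.436 | 0.718 |
| 0.99 | 0.753 | 0.980 | 0.141 | 0.571 |
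| 0.999 | 0.914 | 0.998 | 0.045 | 0.522 |

The common choices $\tau=0.7$ and $\tau=0.9$ at $\gamma=0.99$ lie outside the range that is safe on all datasets.

## 4 Related Works

**Literature Review of Nonlinear TD Errors.** Mihatsch and Neuneier (2002) proved convergence of their rule with lookup tables for every $|\kappa|<1$. Shen et al. (2014) treated general utility functions with slopes bounded above and away from zero, again with lookup tables. These are the closest results for the algorithms studied here. Rowland et al. (2024) proved convergence of tabular quantile TD. Theorems 2.2 and 2.3 show that a positive lower bound on the slope is no longer enough once states share parameters.

**Review of Risk-Averse TD with Function Approximation.** Tamar et al. (2014) and Köse and Ruszczyński (2021) obtain guarantees with linear features for robust and risk-averse evaluation. Their methods differ from ours, since they fit a risk-adjusted target and do not transform the sampled error. Their contraction conditions allow a relative distortion of the transition probabilities of order $1-\gamma$.

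The analogous argument for $\psi$-TD(0) uses $x(x-\gamma x')\ge\frac12(x^2-\gamma^2x'^2)$ and requires $\delta>\gamma^2$. At $\gamma=0.99$ it allows $|\kappa|$ up to about $0.010$. The true tolerance is of order $\sqrt{1-\gamma}$, and at that discount it is $0.141$.

**Literature Review of Clipping in TD.** Existing guarantees modify the fixed clip. Cayci and Eryilmaz (2023) let the clipping radius grow with time. Mitra et al. (2024) correct compressed updates by error feedback. Patterson et al. (2023) apply the Huber loss to the expected Bellman error and solve a saddle-point problem. None of these covers a fixed clip on the sampled error.

**Review of the Tools Used.** From Tucat et al. (2024) we take the floor, the treatment of the multiplier as an arbitrary element of a band, and the path-length argument of Appendix B. Lazy-training analyses of ordinary TD were given by Agazzi and Lu (2021). Lemma 5.1 is an angle estimate of the kind found in Gustafson's (1968) operator trigonometry and the circle criterion of Zames (1966). Lemma 5.2 is the Poisson-equation method of Benveniste et al. (1990). Our two-state example is an on-policy relative of the counterexample of Tsitsiklis and Van Roy (1996).

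## 5 Proof of the Main Results

Expectations in the mean-field calculations refer to the two-sided stationary chain. Define
$$
\bar z_t=\sum_{k\ge0}\beta^k\phi(S_{t-k}),\qquad D_t=\phi(S_t)-\gamma\phi(S_{t+1}),\qquad F(w)=\mathbb E\big[\psi(e_0(w))\,\bar z_0\big].
$$
Then $e_t(w)=r(S_t,S_{t+1})-D_t\cdot w$, and $F$ is Lipschitz. Since $\phi(S_t)=\bar z_t-\beta\bar z_{t-1}$,
$$
D_t=(\mathcal A\bar z)_t,\qquad\text{where}\quad(\mathcal Ax)_t=(1+\gamma\beta)x_t-\gamma x_{t+1}-\beta x_{t-1}. \tag{2}
$$
On a deterministic cycle we may prescribe any periodic sequence $\bar z_t$ that spans $\mathbb R^d$. It is realized by the features $\bar z_t-\beta\bar z_{t-1}$. All our counterexamples are specified in this way.

### 5.1 Preparatory Lemmas

**Lemma 5.1 (Multipliers in a Band).** *Let $x,y$ be square-integrable with $\|y\|\le g\|x\|$, where $0\le g<1$. For every random variable $h$ with values in $[\delta,1]$,*
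$$
\mathbb E[h\,x(x-y)]\ge\rho(\delta,g)\,\|x\|\,\|x-y\| .
$$

**Lemma 5.2 (Averaging).** *Let $\psi$ be Lipschitz. Put $\mathcal F_t=\sigma(S_0,\dots,S_{t+1})$ and $\varepsilon_t=\eta_t^2+\eta_t-\eta_{t+1}$, so that $\sum\varepsilon_t<\infty$. There are adapted processes $\tilde w,M,E$ such that $|\tilde w_t-w_t|\le C\eta_t(1+|w_t|)$ and, for all $t$ beyond a deterministic time,*
$$
\tilde w_{t+1}=\tilde w_t+\eta_tF(\tilde w_t)+\eta_tM_{t+1}+E_{t+1},
$$
$$
\mathbb E[M_{t+1}\mid\mathcal F_t]=0,\qquad |M_{t+1}|\le C(1+|\tilde w_t|),\qquad |E_{t+1}|\le C\varepsilon_t(1+|\tilde w_t|).
$$
*On a deterministic cycle, $M=0$.*

**Lemma 5.3 (From the Mean Field to the Iterates).** *Let $\psi$ be Lipschitz.*

- *(a) Suppose that $u\cdot(F(w+u)-F(w))\le-\mu|u|^2$ for all $u,w$, with $\mu>0$. Then $F$ has a unique zero $w_*$, and $w_t\to w_*$ almost surely. If $\eta_t=a/(t+1)$ with $a\ge1/\mu$, the mean squared error is $O(1/t)$.*
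- *(b) If $w\cdot F(w)\le0$ whenever $|w|$ is large, then $(w_t)$ is almost surely bounded.*
- *(c) On a deterministic cycle, if $(w_t)$ converges then its limit is a zero of $F$.*
- *(d) On a deterministic cycle with $d=1$, if $\inf F>0$ then $w_t\to\infty$.*

These lemmas are proved in Section 5.6.

### 5.2 Proof of Theorem 2.1

For a function $v$ on the states, put $x_t[v]=\sum_{k\ge0}\beta^kv(S_{t-k})$ and $b_t[v]=v(S_t)-\gamma v(S_{t+1})$. We omit the subscript when $t=0$. Stationarity and the triangle inequality give
$$
\frac{\|v\|_\pi}{1+\beta}\le\|x[v]\|\le\frac{\|v\|_\pi}{1-\beta},\qquad\|b[v]\|\ge(1-\gamma)\|v\|_\pi . \tag{3}
$$
As in (2), $b[v]=(1+\gamma\beta)(x_0-y)$, where $y=(\gamma x_1+\beta x_{-1})/(1+\gamma\beta)$. Stationarity gives $\|y\|\le\Gamma\|x_0\|$. By Lemma 5.1, every random $h\in[\delta(\psi),1]$ satisfies
$$
\mathbb E\big[h\,b[v]\,x[v]\big]\ge\rho\,\|b[v]\|\,\|x[v]\|. \tag{4}
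$$

*Parts 1 and 2.* The difference quotients of $\psi$ lie in $[\delta(\psi),1]$. Hence $\psi(e_0(w+u))-\psi(e_0(w))=-h\,b[V_u]$ for some $h$ in that interval. By (3) and (4),
$$
u\cdot\big(F(w+u)-F(w)\big)=-\mathbb E\big[h\,b[V_u]\,x[V_u]\big]\le-\rho\,\frac{1-\gamma}{1+\beta}\,\|V_u\|_\pi^2\le-\mu|u|^2 . \tag{5}
$$
Lemma 5.3(a) now applies.

*Part 3.* Apply (5) with lookup-table features and $\lambda=0$, which is allowed because $\gamma\le\Gamma$. The zeros of that mean field are exactly the solutions of (1). So $V_\psi$ exists and is unique.

Let $e^\psi$ be the TD error of $V_\psi$ at time $0$. By (1) and the Markov property, $\mathbb E[\psi(e^\psi)\bar z_0]=0$. Put $v=V_{w_*}-V_\psi$, and write $\psi(e_0(w_*))-\psi(e^\psi)=-h\,b[v]$ with $h\in[\delta(\psi),1]$. Since $F(w_*)=0$, we obtain $\mathbb E[h\,b[v]\,\bar z_0]=0$.

For any $w$, put $v'=V_w-V_\psi$. Then $x[v]-x[v']=\bar z_0\cdot(w_*-w)$, so
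$$
\rho\,\|b[v]\|\,\|x[v]\|\le\mathbb E\big[h\,b[v]\,x[v]\big]=\mathbb E\big[h\,b[v]\,x[v']\big]\le\|b[v]\|\,\|x[v']\|.
$$
If $v\ne0$, divide by $\|b[v]\|$ and apply (3). If $v=0$, there is nothing to prove. ∎

### 5.3 Proof of Theorem 2.2

We construct a mean field whose only zero is repelling. The rewards select two different slopes of $\psi$, and a slow rotation of the features removes all other zeros.

**The construction.** Choose points $r_0,r_1$ near which $\psi$ is continuously differentiable, with slopes $h_j=\psi'(r_j)$ satisfying $h_0>0$ and $h_1/h_0<\delta_*$. Then $\Gamma^2(h_0+h_1)^2>4h_0h_1$, so $h_1q^2-\Gamma(h_0+h_1)q+h_0<0$ for some real $q>0$. This inequality can be written as
$$
h_0\operatorname{Re}(1-\Gamma q)+h_1|q|^2\operatorname{Re}(1-\Gamma/q)<0, \tag{6}
$$
and it remains true for nearby complex $q$. The function $(1-\Gamma q)/(1-\Gamma/q)$ is rational and nonconstant. By the open mapping theorem, we can fix a complex $q$ satisfying (6) at which its value is finite and not real.

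Identify $\mathbb R^2$ with $\mathbb C$. For a large integer $N$, put $\omega=\pi/N$ and take the cycle on $\mathbb Z/2N\mathbb Z$. At even $t$, let $\bar z_t=e^{i\omega t}$ and let the outgoing reward be $r_0$. At odd $t$, let $\bar z_t=qe^{i\omega t}$ and let the outgoing reward be $r_1$. By (2), $D_t=k_j\bar z_t$ when $t\equiv j\pmod 2$, where
$$
k_0=1+\gamma\beta-q\,(\gamma e^{i\omega}+\beta e^{-i\omega}),\qquad k_1=1+\gamma\beta-q^{-1}(\gamma e^{i\omega}+\beta e^{-i\omega}).
$$
As $N\to\infty$, these tend to $(1+\gamma\beta)(1-\Gamma q)$ and $(1+\gamma\beta)(1-\Gamma/q)$. Fix $N\ge3$ so large that:

- (i) $h_0\operatorname{Re}k_0+h_1|q|^2\operatorname{Re}k_1<0$;
- (ii) $k_0,k_1\ne0$, and $k_0/k_1$ makes an angle greater than $2\pi/N$ with the negative real axis.

**The origin is the only zero of $F$.** Let $\Psi$ be a primitive of $\psi$. For $j=0,1$, put
$$
U_j(w)=\sum_{t\equiv j}\Psi(r_j-D_t\cdot w),
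$$
where the sum runs over the $N$ states of that parity. Then
$$
F(w)=-\frac1{2N}\left(\frac{\nabla U_0(w)}{k_0}+\frac{\nabla U_1(w)}{k_1}\right).
$$
The vectors $D_t$ of each parity form a regular $N$-gon centred at the origin. So $F(0)=0$, and each $U_j$ is convex and invariant under rotation by $2\pi/N$.

Let $w\ne0$. Convexity and invariance give $\nabla U_j(w)\cdot(e^{2\pi il/N}w-w)\le0$ for every integer $l$. Thus, among the $N$ rotations of $w$, the vector $w$ itself has the largest inner product with $\nabla U_j(w)$. So $\nabla U_j(w)$ either vanishes or makes an angle at most $\pi/N$ with $w$.

The gradient of $U_0$ does not vanish, because
$$
w\cdot\nabla U_0(w)=\sum_{t\text{ even}}\big(\psi(r_0)-\psi(r_0-D_t\cdot w)\big)\,D_t\cdot w>0 .
$$
Indeed, every term is nonnegative, and $h_0>0$ makes a term positive whenever $D_t\cdot w\ne0$.

If $F(w)=0$, both gradients must therefore be nonzero, and $k_0/k_1=-\nabla U_0(w)/\nabla U_1(w)$. This number lies within angle $2\pi/N$ of the negative real axis, which contradicts (ii).

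**The origin repels.** Let $A$ be the Jacobian of $F$ at $0$. For complex $k,z,u$,
$$
\big((kz)\cdot u\big)(z\cdot u)=\tfrac12|z|^2|u|^2\operatorname{Re}k+\tfrac12\operatorname{Re}\big(kz^2(u^*)^2\big),
$$
where $u^*$ is the complex conjugate. The last term sums to zero as $z$ runs over a regular $N$-gon. By (i),
$$
u\cdot Au=-\tfrac14\big(h_0\operatorname{Re}k_0+h_1|q|^2\operatorname{Re}k_1\big)|u|^2=c_0|u|^2,\qquad c_0>0. \tag{7}
$$

**At most one trajectory converges.** Suppose that two trajectories, with the same initial state and different starting points, both converge. By Lemma 5.3(c), both converge to $0$. Their difference satisfies
$$
\Delta_{t+1}=\big(I-\eta_t\hat h_t\,z_tD_t^{\top}\big)\Delta_t,
$$
where $\hat h_t\in[0,1]$ is a difference quotient of $\psi$. When its two arguments coincide, we set $\hat h_t$ equal to the slope at the current reward. If $\eta_0\sup_t|z_t||D_t|<1$, these matrices are invertible, so $\Delta_t\ne0$ for all $t$.

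As $t\to\infty$, we have $z_t-\bar z_t\to0$, and $\hat h_t$ approaches $h_0$ or $h_1$ according to the parity of the state. Multiplying over one lap gives
$$
\Delta_{t+2N}=\Big(I+\eta_t\big(2NA+o(1)\big)+O(\eta_t-\eta_{t+2N})\Big)\Delta_t .
$$
Take the inner product with $\Delta_t$ and use (7). For all large $t$,
$$
|\Delta_{t+2N}|\ge\big(1-C(\eta_t-\eta_{t+2N})\big)|\Delta_t| .
$$
The differences $\eta_t-\eta_{t+2N}$ are summable over successive laps. So $\Delta_t$ does not tend to $0$, a contradiction. ∎

### 5.4 Proof of Theorem 2.3

The floor is $\delta=(1-|\kappa|)/(1+|\kappa|)$, and $\delta>\delta_*$ is equivalent to $\kappa^2+\Gamma^2<1$. Sufficiency follows from Theorem 2.1.

Now suppose that $\delta\le\delta_*$, that is, $\Gamma\ge2\sqrt\delta/(1+\delta)$. Negating the weights and rewards changes the sign of $\kappa$. After normalization we may therefore assume that $\psi(e)=\max\{e,\delta e\}$.

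Take the two-cycle with both rewards equal to $1$, $\bar z_0=1$ and $\bar z_1=q=\delta^{-1/2}$. Then
$$
2F(w)=\psi(1-D_0w)+q\,\psi(1-D_1w),
$$
where $D_0=(1+\gamma\beta)(1-\Gamma q)$ and $D_1=(1+\gamma\beta)(q-\Gamma)$.

For $w\ge0$, use $\psi(e)\ge e$ in the first term and $\psi(e)\ge\delta e$ in the second:
$$
2F(w)\ge1+\delta q+(1+\gamma\beta)\Big(\frac{\Gamma(1+\delta)}{\sqrt\delta}-2\Big)w\ge1 .
$$
For $w\le0$, use $\psi(e)\ge e$ in both terms:
$$
2F(w)\ge1+q-(1+\gamma\beta)(1-2\Gamma q+q^2)\,w\ge1 .
$$
Thus $F\ge\frac12$ everywhere, and Lemma 5.3(d) applies. ∎

### 5.5 Proof of Theorem 2.4

Define $G(0)=1$, and $G(k)=\beta^k$ and $G(-k)=\gamma^k$ for $k\ge1$. Direct substitution gives
$$
(\mathcal AG)_k=0\quad\text{for }k\ne0,\qquad\sum_{k\ne0}G(k)=\Theta. \tag{8}
$$

*Part 1.* Fix $w$. Put $x_t=\bar z_t\cdot w$ and $A_0=c+\max|r|$. Call a time $t$ *good* if $x_t\neq0$ and $\operatorname{sign}(x_t)(\mathcal Ax)_t\ge A_0$, and *bad* otherwise. At a good time, $\psi(e_t(w))\,x_t=-c|x_t|$. Write $m_g=\mathbb E[|x_0|;\,0\text{ good}]$ and $m_b=\mathbb E[|x_0|;\,0\text{ bad}]$. Then
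$$
w\cdot F(w)\le c\,(m_b-m_g). \tag{9}
$$

At a bad time, $(\mathcal A|x|)_t\le A_0$. We compare $|x|$ with the bounded sequence
$$
y_t=A_1+\sum_{j\text{ good}}G(t-j)|x_j|,\qquad A_1=\frac{A_0}{(1-\gamma)(1-\beta)} .
$$
At good times $y_t\ge|x_t|$. At bad times (8) gives $(\mathcal Ay)_t=A_0$, so
$$
(1+\gamma\beta)(|x_t|-y_t)\le\gamma(|x_{t+1}|-y_{t+1})+\beta(|x_{t-1}|-y_{t-1}).
$$
Hence $s=\sup_t(|x_t|-y_t)_+$ satisfies $s\le\Gamma s$, and so $s=0$.

Multiply $|x_0|\le y_0$ by the indicator that $0$ is bad and take expectations. By stationarity, $m_b\le\Theta m_g+A_1$. It follows that $m_g\ge(\mathbb E|x_0|-A_1)/(1+\Theta)$, and (9) gives
$$
w\cdot F(w)\le-c\,\frac{1-\Theta}{1+\Theta}\,\mathbb E|\bar z_0\cdot w|+C .
$$
Since the features span $\mathbb R^d$, the function $w\mapsto\mathbb E|\bar z_0\cdot w|$ is a norm. Lemma 5.3(b) applies.

*Part 2.* Take a cycle of length $p$, with every reward equal to $c$ and
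$$
\bar z_t=\sum_{j\in\mathbb Z}G(t+jp)>0 .
$$
By (2) and (8), $D_t=0$ unless $t\equiv0\pmod p$. So the error equals $c$ on all transitions but one, whatever $w$ is. Since $\sum_{t=0}^{p-1}\bar z_t=1+\Theta$,
$$
F(w)\ge\frac cp\,(1+\Theta-2\bar z_0)\qquad\text{for all }w.
$$
As $p\to\infty$, $\bar z_0\to1$. The right side is therefore positive for large $p$, and Lemma 5.3(d) applies.

*Part 3.* Both maps satisfy $|\psi(e)-\delta e|\le c$. Thus $F$ differs by a bounded function from $\delta$ times the mean field of ordinary TD. Applying (5) to the identity map gives $w\cdot F(w)\le-c_1|w|^2+C|w|$ with $c_1>0$. Lemma 5.3(b) applies. ∎

### 5.6 Proofs of the Lemmas

**Proof of Lemma 5.1.** Put $b=x-y$. Expanding $\|x-b\|^2\le g^2\|x\|^2$ gives
$$
2\,\mathbb E[xb]\ge(1-g^2)\|x\|^2+\|b\|^2\ge2\sqrt{1-g^2}\,\|x\|\|b\| .
$$
Since $|h-\frac{1+\delta}2|\le\frac{1-\delta}2$, the Cauchy–Schwarz inequality gives
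$$
\mathbb E[hxb]\ge\tfrac{1+\delta}2\,\mathbb E[xb]-\tfrac{1-\delta}2\,\|x\|\|b\| .
$$
Combining the two bounds proves the lemma. ∎

**Proof of Lemma 5.2.** The pairs $X_t=(S_t,S_{t+1})$ form a finite irreducible chain on the transitions of positive probability. Let $P$ be its transition matrix. Write $\phi(X_t)=\phi(S_t)$ and $f_w(X_t)=\psi(e_t(w))$, and put $g_w=(I-\beta P)^{-1}f_w$. The stationary mean of $g_w\phi$ is
$$
\sum_{k\ge0}\beta^k\,\mathbb E[f_w(X_k)\phi(S_0)]=F(w).
$$
So the Poisson equation $(I-P)W_w=P(g_w\phi)-F(w)$ has a unique solution of mean zero, and this solution is linear in $f_w$.

Set $H_t(w)=g_w(X_t)z_t+W_w(X_t)$. Using $z_{t+1}=\beta z_t+\phi(X_{t+1})$, we get
$$
H_t(w)-\mathbb E[H_{t+1}(w)\mid\mathcal F_t]=f_w(X_t)z_t-F(w).
$$
The traces are bounded, so the maps $H_t$ are uniformly Lipschitz and $H_t(0)$ is uniformly bounded.

Define
$$
\tilde w_t=w_t+\eta_tH_t(w_t),\qquad M_{t+1}=H_{t+1}(w_t)-\mathbb E[H_{t+1}(w_t)\mid\mathcal F_t].
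$$
The stated recursion then holds with
$$
E_{t+1}=\eta_t\big(F(w_t)-F(\tilde w_t)\big)+\eta_{t+1}H_{t+1}(w_{t+1})-\eta_tH_{t+1}(w_t).
$$
Since $|w_{t+1}-w_t|\le C\eta_t(1+|w_t|)$, all the claimed bounds hold with $w_t$ in place of $\tilde w_t$. Once $\eta_t$ is small, $1+|w_t|$ and $1+|\tilde w_t|$ are within a factor of two of each other. ∎

**Proof of Lemma 5.3.** By Lemma 5.2, it is enough to prove each statement for $\tilde w_t$.

We use the theorem of Robbins and Siegmund (1971). Suppose that nonnegative adapted sequences satisfy $\mathbb E[Z_{t+1}\mid\mathcal F_t]\le(1+a_t)Z_t+a_t-Y_t$, with $\sum a_t<\infty$. Then, almost surely, $Z_t$ converges and $\sum Y_t<\infty$.

(a) For small $\eta>0$, the map $w\mapsto w+\eta F(w)$ is a contraction, so $F$ has a unique zero $w_*$. With $Z_t=|\tilde w_t-w_*|^2$, Lemma 5.2 gives
$$
\mathbb E[Z_{t+1}\mid\mathcal F_t]\le(1-2\mu\eta_t)Z_t+C\varepsilon_t(1+Z_t).
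$$
So $Z_t$ converges and $\sum\eta_tZ_t<\infty$, which forces $Z_t\to0$. For the stated step sizes and large $t$, we get $\mathbb EZ_{t+1}\le(1-\frac3{2t})\mathbb EZ_t+C/t^2$. Induction gives $\mathbb EZ_t=O(1/t)$.

(b) Suppose that $w\cdot F(w)\le0$ for $|w|\ge R$. The function $\Lambda(w)=(|w|-R)_+^2$ has a Lipschitz gradient, and $\nabla\Lambda\cdot F\le0$ everywhere. Hence
$$
\mathbb E[\Lambda(\tilde w_{t+1})\mid\mathcal F_t]\le\Lambda(\tilde w_t)+C\varepsilon_t\big(1+\Lambda(\tilde w_t)\big),
$$
and $\Lambda(\tilde w_t)$ converges almost surely.

(c) If $\tilde w_t$ converges and $M=0$, then $\sum\eta_tF(\tilde w_t)$ converges. Since $\sum\eta_t=\infty$, the function $F$ vanishes at the limit.

(d) Put $b=\inf F$. For large $t$,
$$
\tilde w_{t+1}\ge\tilde w_t+b\eta_t-C\varepsilon_t(1+|\tilde w_t|),
$$
and the increment on the right has absolute value at most $(1+|\tilde w_t|)/2$. Within that distance of $\tilde w_t$, the derivative of the increasing function $\operatorname{arsinh}$ is comparable to $1/(1+|\tilde w_t|)$. Therefore, for some $b'>0$,
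$$
\operatorname{arsinh}\tilde w_{t+1}\ge\operatorname{arsinh}\tilde w_t+\frac{b'\eta_t}{1+|\tilde w_t|}-C\varepsilon_t .
$$
So $\tilde w_t$ has a limit in $(-\infty,\infty]$. A finite limit would imply $\sum\eta_t<\infty$. ∎

## 6 Conclusion

Away from a single critical value, the ratio of the extreme slopes of an error map decides whether on-policy linear TD always converges. A floor on the multiplier, as in $\delta$-GClip, is enough for boundedness. Convergence on every problem needs a floor on the slope, and at large discounts this floor must be close to one.

These are worst-case statements. They do not say that clipping or large expectiles fail on a particular task, and our counterexamples use periodic chains. We have not decided the case $\delta(\psi)=\delta_*$ for maps other than the risk-sensitive rule, or the case $\Theta=1$ of Theorem 2.4. A natural next question is how far the critical floor drops under assumptions on the features or on the mixing of the chain.

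## Appendix A. A Proof of the Threshold for Implicit Q-Learning

Put $\delta=\min\{\tau,1-\tau\}/\max\{\tau,1-\tau\}$ and
$$
g_0=\frac{2\sqrt\delta}{1+\delta}=2\sqrt{\tau(1-\tau)} .
$$
Up to a positive factor, $L_\tau'$ is a map $\psi$ with slopes $\delta$ and $1$. Both losses are strongly convex in the fitted values, so their minimizers exist and are unique as functions on the data.

Run one iteration from two functions with difference $v$. Let $y$ be the difference of the resulting values $Q_k(s,a)$, and let $x$ be the difference of the values $V_{k+1}(s)$. Least squares is an orthogonal projection and the dataset is closed, so
$$
\|y\|\le\gamma\|v(s')\|\le\gamma\|v(s)\| .
$$
Subtract the first-order conditions of the two expectile regressions and test them in the direction $x\in\mathcal V$. This gives $\mathbb E[h\,x(x-y)]=0$ for some $h\in[\delta,1]$.

If $\|y\|<g_0\|x\|$, then Lemma 5.1 with $g=\|y\|/\|x\|$ would make this expectation positive. Hence $\|x\|\le\|y\|/g_0\le(\gamma/g_0)\|v(s)\|$. This proves the Lipschitz bound, and convergence follows when $\gamma<g_0$.

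Now suppose that $\gamma\ge g_0$. By symmetry we may take $\tau>1/2$. Use the two transitions of Section 5.4 with $\lambda=0$ and a single action. This dataset is closed. Let $\mathcal Q$ contain all functions, and let $\mathcal V$ be spanned by $(1,q)$. If $V_k$ has coefficient $w$, then the coefficient of $V_{k+1}$ is the zero of
$$
u\mapsto\psi(1+\gamma qw-u)+q\,\psi(1+\gamma w-qu).
$$
This function is decreasing and $(1+q^2)$-Lipschitz. At $u=w$ it equals $2F(w)\ge1$. So the coefficient increases by at least $1/(1+q^2)$ in every iteration. ∎

## Appendix B. A Proof of Convergence for Wide Networks

Put $K=J(w_0)J(w_0)^\top$, $u_t=V(w_t)-V_\psi$ and $Z_t=u_t^\top K^{-1}u_t$. By Section 5.2, the map $\mathsf F$ is Lipschitz, vanishes at $V_\psi$, and satisfies $u\cdot\mathsf F(V_\psi+u)\le-\mu|u|^2$ for some $\mu>0$.

On the ball of radius $R$ we have $|J(w)-J(w_0)|\le\epsilon:=\sqrt n\,HR$. Assume that $\epsilon\le1$. The constants $C$ and $C_1$ below then do not depend on $R$ or $H$.

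If $w_t$ lies in the ball, then $|w_{t+1}-w_t|\le C_1\eta|u_t|$. If $w_{t+1}$ also lies in the ball, then
$$
u_{t+1}=u_t+\eta\,\bar J\,J(w_t)^\top\mathsf F(V(w_t)),
$$
where $\bar J$ is the average of $J$ along the segment from $w_t$ to $w_{t+1}$. Since $|\bar JJ(w_t)^\top-K|\le C\epsilon$,
$$
Z_{t+1}\le Z_t-\eta(2\mu-C\epsilon-C\eta)|u_t|^2 .
$$

Put $a=\mu k_-/2$. Choose $\epsilon_0\le1$ and $\bar\eta<1/(2a)$ such that $C(\epsilon_0+\bar\eta)\le\mu$. For $\epsilon\le\epsilon_0$ and $\eta\le\bar\eta$, the inequality $|u_t|^2\ge k_-Z_t$ gives $Z_{t+1}\le(1-a\eta)^2Z_t$.

Finally, set $R=C_1B\sqrt{k_+/k_-}\,/a$ and $H=\epsilon_0/(\sqrt nR)$. If $w_0,\dots,w_t$ lie in the ball, the contraction gives $|u_j|\le B\sqrt{k_+/k_-}\,(1-a\eta)^j$ for all $j\le t$. Therefore
$$
|w_{t+1}-w_0|\le C_1\eta\sum_{j\le t}|u_j|\le R .
$$
Theorem 2.6 follows by induction. ∎
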